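\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ph}{\widehat{\Pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conditional Linear Regression with Subgaussian Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional linear regression asks for a segment of the population, described by a $k$-DNF, together with a linear rule that predicts well on it. If the ideal segment has $t$ terms, the known polynomial-time guarantees inflate its loss by a factor of about $t$, or by a power of the number of attributes. This is so even when the residuals are assumed to be subgaussian. We ask what that assumption is worth. When the residuals and predictors are subgaussian on the ideal segment and the predictors are nondegenerate, we obtain a blow-up of $O(\log^2 t)$ in polynomial time, without requiring the terms to have similar covariances. Under a planted clique hypothesis, the exponent $2$ is optimal. If the linear rule is known, or if quasi-polynomial time is allowed, the optimal blow-up is instead $\Theta(\log t)$.
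\end{abstract}

\section{Introduction}
A linear rule that predicts poorly on a whole population may predict well on a part of it. In conditional linear regression we look for such a part and its rule at the same time. The part must be described by a $k$-DNF, so that we can tell whether a new case belongs to it. We are promised that some $t$-term $k$-DNF of probability $\mu$ admits a rule with small loss. We must find one of nearly that probability, with loss that is not much larger.

For example, suppose that a utility predicts the electricity use of a household from the weather. One linear rule might work for rural homes with electric heating, for rented homes with heat pumps, and for many other overlapping groups. A few erratic households could belong to all $t$ of these groups. They would have little effect on the union, but would make every single group look $t$ times worse than the union. For this to happen, though, a $1/t$ fraction of the segment must carry most of its squared error. Errors with Gaussian tails do not behave that way.

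Calderon, Juba, Li, Li and Ruan \cite{CJLLR} assume that the residuals on the ideal segment are subgaussian. Yet the subgaussian parameter appears only in their sample size, and their blow-up of the loss is $O(t\log(\mu N))$ for $N$ examples. This suggests a question that does not seem to have been asked: \emph{what is the best blow-up that an efficient algorithm can achieve on a subgaussian segment?}

\subsection{Our contributions}
We measure the loss against the squared subgaussian parameter of the ideal residual. For a Gaussian residual, this is a constant multiple of the ideal loss. The residual may depend on all of the attributes, and the data outside the segment may be any bounded data. For nondegenerate subgaussian predictors, we show the following, where the lower bounds assume that planted clique is hard.
\begin{itemize}
\item \emph{A blow-up of $O(\log^2 t)$ is achievable in polynomial time.} If the predictors have bounded marginal densities on the segment, this needs no assumption about individual terms.
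\item \emph{No polynomial-time algorithm achieves $O(\log^{2-\varepsilon}t)$, for any $\varepsilon>0$.}
\item \emph{With $n$ Boolean attributes and an extra factor $n^{O(k\log t)}$ in the running time, the optimal blow-up is $\Theta(\log t)$.} The same is true in polynomial time if the linear rule is given.
\end{itemize}
Thus finding the rule and the condition together is harder than finding the condition alone, by essentially one logarithm.

The two logarithms have simple origins. On a $1/t$ fraction of the segment, the squared residual can be $\log t$ times larger than usual, which limits how well one term determines the rule. On another such fraction, the second moment of the predictors can be $\log t$ times larger than usual, which magnifies the error in the rule. Our main technical work is to show that no polynomial-time algorithm can keep these two effects from multiplying.

\subsection{Related Work}
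The task is due to Juba \cite{Juba}. Hainline et al.\ \cite{HJLW} obtained nearly optimal coverage for sparse rules, and Calderon et al.\ \cite{CJLLR}, the work closest to ours, did so for dense rules. The latter adapt the list-learning method of Charikar et al.\ \cite{CSV}, and need the covariances of the ideal terms to be spectrally close to that of the segment. Juba and Liang \cite{JL} replace this requirement by certifiable moment conditions, using sum-of-squares methods related to list-decodable regression \cite{KKK,RY}. Their work concerns the recovery of the rule, and it keeps the duplication of points that causes the factor $t$ in \cite{CJLLR}.

For a known rule, finding the condition is a partial red-blue set cover problem. Zhang et al.\ \cite{ZMJ}, building on Peleg \cite{Peleg}, obtain a blow-up of $\tilde O(n^{k/2})$. Juba et al.\ \cite{JLM} obtain $t$ up to logarithmic factors. Chlamt\'a\v{c} et al.\ \cite{CMV} approximate red-blue set cover with $m$ sets within $\tilde O(m^{1/3})$, and relate its hardness to minimum union problems. These factors do not depend on the tails of the loss, so they remain preferable to ours when the subgaussian parameter greatly overstates the loss.

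Several of our tools are borrowed. The fact that large subsets of light-tailed data have controlled moments is the idea behind resilience \cite{SCV}. Our rule updates use the gradient descent potential of Cesa-Bianchi et al.\ \cite{CLW}, and trying every short sequence of updates is familiar from core-set algorithms \cite{BHI}. Our lower bounds start from the randomized graph product \cite{BS} as analyzed by Manurangsi, Rubinstein and Schramm \cite{MRS}, who used it for dense subgraph and subhypergraph problems. Lemma~\ref{lem:graph} is their result, reproved for the parameters we need. The reduction from these graphs to regression is new.

\section{Preliminaries and Definitions}
Examples $(x,y,z)\in\{0,1\}^n\times\R^d\times\R$ are drawn independently from a distribution $D$. We assume $\|y\|,|z|\le R$ for some $R\ge1$, which affects only the sample size and running time. Norms are Euclidean for vectors and spectral for matrices. A \emph{term} is a conjunction of at most $k$ literals on distinct attributes. There are $m\le(2n+1)^k$ terms, and a $k$-DNF is a disjunction of them. We identify a formula with the event that $x$ satisfies it. For an event $A$, write
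\[
f_A(w)=\E[(z-\ip wy)^2\mid A],\qquad \Sigma_A=\E[yy^\top\mid A].
\]

\begin{definition}[Subgaussian segment]\label{def:segment}
A $k$-DNF $c^*$ with at most $t$ terms and a rule $w^*$ with $\|w^*\|\le R$ form a \emph{subgaussian segment} with parameters $\mu,\sigma,B,\kappa>0$ if:
\begin{enumerate}
\item[(1)] $\Pr[c^*]\ge\mu$;
\item[(2)] $\E[\exp((z-\ip{w^*}y)^2/\sigma^2)\mid c^*]\le2$;
\item[(3)] $\E[\exp(\ip vy^2/B^2)\mid c^*]\le2$ for every unit vector $v$;
\end{enumerate}
and at least one of the following holds:
\begin{enumerate}
\item[(4a)] some term $T$ of $c^*$ has $\Pr[T\mid c^*]\ge1/t$ and $\Sigma_T\succeq\kappa I$;
\item[(4b)] for every $q\ge1$, the orthogonal projection of $y$ on any $q$-dimensional subspace has, given $c^*$, a density bounded by $\kappa^{-q/2}$.
\end{enumerate}
\end{definition}

A centered Gaussian residual of variance $\epsilon$, truncated symmetrically at any level, satisfies (2) with $\sigma^2=8\epsilon/3$. Condition (4a) asks for strong convexity of the loss on one term, where the analysis in \cite{CJLLR} asks for it on every ideal term. Condition (4b) does not mention terms at all. For instance, suppose that on $c^*$ the vector $y$ is a standard Gaussian conditioned on $\|y\|^2\le2d$. Then (3) and (4b) hold with $B=2$ and $\kappa=1$, however the terms divide the segment. Our informal statements treat $B^2/\kappa$ as a constant.

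Algorithms are given the parameters, but not $c^*$ or $w^*$. We count real arithmetic operations, treating eigendecomposition and uniform sampling from an ellipsoid as exact.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that $D$ has a subgaussian segment. Let $\gamma,\delta\in(0,1)$, let $s\ge1$ be an integer, and put $L=\ln(4t/\gamma)$. Using
\[
N=\mathrm{poly}(d,t,\log m,R,1/\sigma,1/B,1/\kappa,1/\mu,1/\gamma,\log(1/\delta))
\]
examples and time $m^s\,\mathrm{poly}(N,m)$, we can find, with probability at least $1-\delta$, a $k$-DNF $\hat c$ with at most $\lceil4t/\gamma\rceil$ terms and a rule $\hat w$ such that
\[
\Pr[\hat c]\ge(1-\gamma)\mu,\qquad
f_{\hat c}(\hat w)\le O\Big(\sigma^2L+\frac{B^2}{\kappa}\cdot\frac{\sigma^2L^2}{s}\Big).
\]
If $w^*$ is given, loss $3\sigma^2L$ is achievable in time $\mathrm{poly}(N,m)$.
\end{theorem}

The two ends of this trade-off are $s=1$ and $s=\lceil L\rceil$. Both are essentially optimal under the following hypothesis.

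\begin{hypothesis}\label{hyp}
There is a $\beta\in(0,1/2)$ with the following property. For every $\varepsilon>0$, no randomized algorithm running in time $\nu^{(\log\nu)^{1-\varepsilon}}$ distinguishes $G(\nu,1/2)$ from $G(\nu,1/2)$ with a planted clique of size $\lceil\nu^\beta\rceil$, with success probability at least $2/3$ in each case.
\end{hypothesis}

This is implied by the Strongish Planted Clique Hypothesis of \cite{MRS}, which excludes time $\nu^{o(\log\nu)}$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume Hypothesis~\ref{hyp}. Fix $k\ge1$, $\sigma=B=2$ and $\kappa=1/4$, and let $P=n+d+t+R+1/\mu$. Fix $\alpha\ge0$. Consider algorithms that run in time $P^{O((\log t)^\alpha)}$ and, whenever $D$ has a subgaussian segment, must output with probability at least $3/4$ a $k$-DNF $\hat c$ with $\Pr[\hat c]\ge\mu/2$ and a rule $\hat w$ meeting a given loss bound.
\begin{enumerate}
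\item[(i)] If $\varepsilon>0$ and $2\alpha+\varepsilon\le1$, no such algorithm meets the bound $f_{\hat c}(\hat w)=O((\log t)^{2-2\alpha-\varepsilon})$. In particular, no polynomial-time algorithm achieves $O(\log^{2-\varepsilon}t)$.
\item[(ii)] No such algorithm meets the bound $f_{\hat c}(\hat w)\le2^{-k}(\ln t)/20$ for all large $t$, even when $d=1$, $w^*=0$ and $\mu=1/2$.
\end{enumerate}
\end{theorem}

In the hard instances the ideal loss lies between $1$ and $3$, so these are also lower bounds on the approximation ratio. The output may have any number of terms.

\section{Losses on Large Events}
Our algorithm examines terms, and also the parts of terms that it has not yet covered. In this section we show that these events can be estimated from the sample, and that those inside $c^*$ are well behaved unless they are very small. Throughout the proof of Theorem~\ref{thm:upper}, let
\[
p=\frac{\gamma\mu}{4t},\qquad J=\Big\lceil\frac{4t}\gamma\Big\rceil,\qquad
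\tau=\min\Big\{1,\ \frac{\sigma^2}{1+R^2},\ B^2,\ \frac{\kappa}{40t^2}\Big\}.
\]
Let $\mathcal A$ consist of the events $c$ and $T\wedge\neg c$, where $T$ is a term and $c$ is a $k$-DNF with at most $J$ terms. Then $|\mathcal A|\le(m+1)^{J+1}$. We write $\Ph$, $\hat f_A$ and $\hat\Sigma_A$ for empirical quantities.

\subsection{Generalization Bound}
\begin{lemma}\label{lem:sample}
With $N=O\big(d^2R^4p^{-2}\tau^{-2}\log(2d|\mathcal A|/\delta)\big)$ examples, the following holds with probability at least $1-\delta/2$. Every $A\in\mathcal A$ has $|\Ph[A]-\Pr[A]|\le p/2$. If also $\Ph[A]\ge p$, then $\|\hat\Sigma_A-\Sigma_A\|\le\tau$, and $|\hat f_A(w)-f_A(w)|\le\sigma^2$ for all $\|w\|\le R$.
\end{lemma}
\begin{proof}
The first claim follows from Hoeffding's inequality and a union bound. For the second, fix $A$ and condition on which examples lie in $A$. These examples are independent draws from $D|A$, and each entry of $(y,z)(y,z)^\top$ lies in $[-R^2,R^2]$. If there are at least $pN$ of them, the mean of a given entry is off by more than $\tau/(d+1)$ with probability at most $2\exp(-pN\tau^2/(2R^4(d+1)^2))$. By a union bound over entries and events, all of these second moment matrices are accurate to $\tau$ in spectral norm. Evaluating them at $(-w,1)$ gives an error of at most $\tau(1+R^2)\le\sigma^2$.
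\end{proof}

For the rest of the upper bound we assume the conclusion of Lemma~\ref{lem:sample}.

\subsection{A Bound on the Loss That Is Logarithmic in the Number of Terms}
Call $A\in\mathcal A$ \emph{large} if $A\subseteq c^*$ and $\Pr[A\mid c^*]\ge\gamma/(2t)$.

\begin{lemma}\label{lem:large}
Every large event $A$ has $\Ph[A]\ge p$, $\hat f_A(w^*)\le2\sigma^2L$ and $\hat\Sigma_A\preceq2B^2L\,I$.
\end{lemma}
\begin{proof}
We have $\Pr[A]\ge2p$, so $\Ph[A]\ge p$. If $\E[e^X\mid c^*]\le2$, then Jensen's inequality gives
\[
\E[X\mid A]\le\ln\E[e^X\mid A]\le\ln\frac2{\Pr[A\mid c^*]}\le L.
\]
By (2) and (3), $f_A(w^*)\le\sigma^2L$ and $\Sigma_A\preceq B^2L\,I$. Now apply Lemma~\ref{lem:sample} and use $L\ge1$.
\end{proof}

\section{List-regression from a Single Term}
We next produce a list of rules, one of which is within $O(\sigma\sqrt{L/\kappa})$ of $w^*$. Under (4a), least squares on each term suffices. Under (4b) it need not: a term can be a slab of width $1/t$, and then its fit says little about the direction across the slab. We therefore guess the rule at random in the poorly determined directions. Put
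\[
\rho^2=2\sigma^2L,\qquad \kappa'=\kappa/140,\qquad r_0^2=2\rho^2/\kappa'.
\]
Let $\Pi$ denote projection on the ball of radius $R$ about $0$. It never increases the distance to $w^*$.

\begin{algorithm}[Candidate rules]\label{alg:list}
For each term $T$ with $\Ph[T]\ge p$ and $\hat\Sigma_T$ nonsingular:
\begin{enumerate}
\item Compute the minimizer $w_T$ of $\hat f_T$.
\item Let $V_T$ be the span of the eigenvectors of $\hat\Sigma_T$ with eigenvalue less than $\kappa'$.
\item Draw $\lceil t\ln(2/\delta)\rceil$ independent uniform points $u$ from $\mathcal E_T=\{u\in V_T:u^\top\hat\Sigma_Tu\le4\rho^2\}$. Add each $\Pi(w_T+u)$ to the list.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:list}
With probability at least $1-\delta/2$, Algorithm~\ref{alg:list} lists a rule $w$ with $\|w-w^*\|\le r_0$.
\end{theorem}

Let $T$ be the term given by (4a), or, under (4b), the most probable term of $c^*$. In both cases $\Pr[T\mid c^*]\ge1/t$, so $T$ is large. Let $\omega_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $\hat\Sigma_T$. The next lemma bounds the thinness of $T$ in all of its thin directions together.

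\begin{lemma}\label{lem:volume}
All $\omega_i$ are positive, and $\prod_{i:\,\omega_i<\kappa'}\frac12\sqrt{\omega_i/\kappa'}\ge1/t$.
\end{lemma}
\begin{proof}
Under (4a), every $\omega_i\ge\kappa-\tau>\kappa'$, so the product is empty. Assume (4b), and let $\bar\omega_i=v_i^\top\Sigma_Tv_i$. Take any set $F$ of $q\ge1$ indices. Given $T$, the vector $(\ip{v_i}y)_{i\in F}$ has density at most $t\kappa^{-q/2}$, so its differential entropy is at least $\frac q2\ln\kappa-\ln t$. Independent Gaussians maximize entropy for given second moments, so the entropy is at most $\frac12\sum_{i\in F}\ln(2\pi e\bar\omega_i)$. Hence
\begin{equation}\label{eq:entropy}
\prod_{i\in F}\frac{2\pi e\bar\omega_i}{\kappa}\ge\frac1{t^2}.
\end{equation}
Taking $F=\{i\}$ gives $\bar\omega_i\ge\kappa/(18t^2)\ge2\tau$. Thus $\omega_i\ge\bar\omega_i-\tau\ge\bar\omega_i/2>0$, and
\[
2\pi e\bar\omega_i/\kappa\le35\omega_i/\kappa=\omega_i/(4\kappa').
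\]
Substitute this in \eqref{eq:entropy} with $F=\{i:\omega_i<\kappa'\}$, and take square roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Since $w_T$ minimizes the quadratic $\hat f_T$, Lemma~\ref{lem:large} gives
\[
(w^*-w_T)^\top\hat\Sigma_T(w^*-w_T)=\hat f_T(w^*)-\hat f_T(w_T)\le\rho^2.
\]
Write $w^*-w_T=u^*+u^\perp$, with $u^*\in V_T$ and $u^\perp$ orthogonal to $V_T$. Then $u^{*\top}\hat\Sigma_Tu^*\le\rho^2$ and $\|u^\perp\|^2\le\rho^2/\kappa'$. If $V_T=\{0\}$ we are done.

Otherwise, consider the ball in $V_T$ of radius $\rho/\sqrt{\kappa'}$ about $u^*$. It lies in $\mathcal E_T$, by the triangle inequality for the norm defined by $\hat\Sigma_T$. The semi-axes of $\mathcal E_T$ are $2\rho/\sqrt{\omega_i}$, so by Lemma~\ref{lem:volume} the ball has at least a $1/t$ fraction of its volume. With probability at least $1-\delta/2$, some sampled $u$ lies in the ball. Then $\|w_T+u-w^*\|^2\le2\rho^2/\kappa'=r_0^2$.
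\end{proof}

\section{Obtaining a $k$-DNF Condition}
Given a candidate rule, we try to cover enough of the data at small loss. If we fail, the failure shows us how to improve the rule. Put
\[
\eta=\frac1{8B^2L},\qquad
\lambda=4\sigma^2L+\frac{r_0^2}{\eta s}=4\sigma^2L+4480\,\frac{B^2\sigma^2L^2}{\kappa s}.
\]

\subsection{Covering without Double Counting}
We charge a term only for the examples that it newly covers, so no example is charged twice.

\begin{algorithm}[Covering with a rule $w$, where $\|w\|\le R$]\label{alg:cover}
Start with the empty disjunction $c$. While $\Ph[c]<(1-3\gamma/4)\mu$:
\begin{enumerate}
\item Call $A=T\wedge\neg c$ a \emph{piece} if $T$ is a term and $\Ph[A]\ge p$.
\item If some piece has $\hat f_A(w)\le\lambda$, add its term to $c$. Otherwise \emph{fail}, and return all pieces.
\end{enumerate}
If the loop ends, \emph{succeed} and return $c$.
\end{algorithm}

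\begin{lemma}\label{lem:cover}
If Algorithm~\ref{alg:cover} succeeds, then $c$ has at most $J$ terms, $\Pr[c]\ge(1-\gamma)\mu$ and $f_c(w)\le\lambda+\sigma^2$. If it fails, then some returned piece $A$ is large and has $\hat f_A(w)>\lambda$.
\end{lemma}
\begin{proof}
Each step adds at least $p$ to $\Ph[c]$. So there are at most $J$ steps, and every event examined lies in $\mathcal A$.

On success, $\Pr[c]\ge(1-3\gamma/4)\mu-p/2\ge(1-\gamma)\mu$. The chosen pieces partition $c$, so $\hat f_c(w)\le\lambda$. Lemma~\ref{lem:sample} now bounds $f_c(w)$.

On failure, $\Pr[c]\le(1-3\gamma/4)\mu+p/2\le(1-\gamma/2)\Pr[c^*]$. Thus at least a $\gamma/2$ fraction of $c^*$ is uncovered, and $T\wedge\neg c$ is large for some term $T$ of $c^*$. It is a piece by Lemma~\ref{lem:large}, and it was rejected.
\end{proof}

\subsection{Correcting the Rule}
\begin{lemma}\label{lem:step}
Suppose that $A$ is large and $\hat f_A(w)>\lambda$. Then $w'=\Pi(w-\eta\nabla\hat f_A(w))$ satisfies
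\[
\|w'-w^*\|^2<\|w-w^*\|^2-r_0^2/s.
\]
\end{lemma}
\begin{proof}
The gradient is the empirical mean on $A$ of $2(\ip wy-z)y$. By Cauchy--Schwarz and Lemma~\ref{lem:large},
$\|\nabla\hat f_A(w)\|^2\le4\|\hat\Sigma_A\|\hat f_A(w)\le\hat f_A(w)/\eta$. Expanding the square and using convexity,
\begin{align*}
\|w'-w^*\|^2
&\le\|w-w^*\|^2-2\eta\big(\hat f_A(w)-\hat f_A(w^*)\big)+\eta\hat f_A(w)\\
&<\|w-w^*\|^2-\eta(\lambda-4\sigma^2L)=\|w-w^*\|^2-r_0^2/s.\qedhere
\end{align*}
\end{proof}

We cannot tell which pieces are large, so we try them all.

\begin{algorithm}[Conditional regression]\label{alg:main}
Let $W_1$ be the list from Algorithm~\ref{alg:list}. For $i=1,\ldots,s$, run Algorithm~\ref{alg:cover} on each $w\in W_i$. If it succeeds with $c$, output $(c,w)$ and stop. If it fails, put $\Pi(w-\eta\nabla\hat f_A(w))$ in $W_{i+1}$ for every returned piece $A$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
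With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:sample} and Theorem~\ref{thm:list} both hold. Suppose that every call in the first $i$ rounds fails. By induction, Lemmas~\ref{lem:cover} and~\ref{lem:step} give a $w\in W_{i+1}$ with $\|w-w^*\|^2<(1-i/s)r_0^2$. This is impossible for $i=s$. So some call succeeds, and Lemma~\ref{lem:cover} gives the stated guarantees. The time bound follows from $|W_i|\le m^i\lceil t\ln(2/\delta)\rceil$.

If $w^*$ is given, run Algorithm~\ref{alg:cover} on $w^*$ with $\lambda=2\sigma^2L$ instead. By Lemmas~\ref{lem:large} and~\ref{lem:cover} it succeeds, with loss at most $3\sigma^2L$.
\end{proof}

\section{Lower Bounds on the Blow-up}
We now prove Theorem~\ref{thm:lower}. We use a graph that either contains a large clique or has no small dense subgraph, and we use it twice. Its edges create a set of noisy examples that the ideal condition mostly avoids, but that an efficient algorithm cannot avoid. Its small cliques then hide the rule that fits these examples.

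\subsection{Graphs without Small Dense Subgraphs}
Let $S=S(\nu)\to\infty$ and $\Delta=\Delta(\nu)$ be integers with
\[
S\le\nu^{\beta/16},\qquad 1\le\Delta\le\min\{\sqrt S,\sqrt{\log_2\nu}\}.
\]
All statements below are for large $\nu$. Our graphs have vertices of $S$ colors, and each edge joins different colors. A nonempty set of at most $S^2$ vertices is \emph{dense} if it induces a subgraph of minimum degree greater than $\Delta$.

Given a set $U$ of at most $S^2$ vertices, we \emph{peel} it by repeatedly deleting a vertex with at most $\Delta$ remaining neighbors. If this gets stuck, we have found a dense set. Otherwise, counting each clique at its first deleted vertex shows that
\begin{equation}\label{eq:peel}
U\text{ contains at most }|U|\binom{\Delta}{r-1}\text{ cliques of size }r,\text{ for every }r\ge2.
\end{equation}

\begin{lemma}[cf.\ Lemmas 4 and 5 of \cite{MRS}]\label{lem:graph}
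Let $\ell=\lceil72\log_2\nu/(\beta^2\Delta)\rceil$. From a graph $G$ on $\nu$ vertices we can construct, in randomized time $\nu^{O(\ell)}$, an $S$-colored graph $\Gamma$ with at most $\nu^\ell$ vertices such that:
\begin{enumerate}
\item[(a)] if $G$ has a clique of size $\lceil\nu^\beta\rceil$, then $\Gamma$ has an $S$-clique with probability $1-o(1)$;
\item[(b)] if $G\sim G(\nu,1/2)$, then $\Gamma$ has no dense set with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each color, draw $\lceil S\nu^{(1-\beta)\ell}\rceil$ independent uniform $\ell$-tuples of vertices of $G$. These draws are the vertices of $\Gamma$, and there are at most $\nu^{(1-\beta)\ell+1}\le\nu^\ell$ of them. Join two tuples of different colors if their entries together form a clique of $G$.

For (a), a given color has no tuple inside the clique with probability at most $e^{-S}$. Take a union bound over the $S$ colors.

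For (b), we first show that with probability $1-o(1)$, any $j\le S^2$ tuples have at least $\beta\ell j/2$ distinct entries. Expose their entries in order. Each repeats an earlier entry with conditional probability at most $S^2\ell/\nu\le\nu^{-1+\beta/4}$. So more than $(1-\beta/2)\ell j$ repeats occur with probability at most $2^{\ell j}\nu^{-(1-3\beta/4)\ell j}$. A union bound over the tuples gives a total of at most $\sum_{j\ge1}(2^\ell\nu^{1-\beta\ell/4})^j=o(1)$.

Fix tuples with this property, and let $b=\lfloor\beta\ell/2\rfloor\ge\beta\ell/3$. By Hall's theorem, any $j\le S^2$ tuples can be assigned pairwise disjoint sets of $b$ of their own entries. Therefore $i$ specified edges among these tuples require $b^2i$ distinct edges of $G$. A dense set of size $j$ spans at least $i=\lceil\Delta j/2\rceil$ edges. The probability that one exists is thus at most
\[
\nu^{\ell j}S^{4i}2^{-b^2i}\le\big(\nu^{2\ell/\Delta}\,S^4\,2^{-\beta^2\ell^2/9}\big)^i.
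\]
By the choice of $\ell$, we have $\nu^{2\ell/\Delta}\le2^{\beta^2\ell^2/36}$. Since $\Delta\le\sqrt{\log_2\nu}$, we also have $S^4\le\nu\le2^{\beta^2\ell^2/36}$. As $i\ge j/2$, the probability is at most $2^{-\beta^2\ell^2j/36}$, and the sum over $j\ge1$ is $o(1)$.
\end{proof}

Our reductions will turn any good output of a regression algorithm into a dense set of $\Gamma$.

\subsection{Hiding the Condition}
Put $\theta=\Delta/\binom S2$ and $\Lambda=\frac12\ln S$. The \emph{edge distribution} has a Boolean attribute $x_g$ for each edge $g$ of $\Gamma$. An example is clean or noisy, each with probability $1/2$.
\begin{itemize}
\item \emph{Clean:} choose a uniform pair of distinct colors, and set $x_g=1$ exactly when $g$ has those colors.
\item \emph{Noisy:} mark each vertex independently with probability $\theta$, and set $x_g=1$ exactly when $g$ has a marked endpoint.
\end{itemize}
By a \emph{disjunction} we mean a disjunction of literals or the constant true.

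\begin{lemma}\label{lem:edge}
The edge distribution has the following properties.
\begin{enumerate}
\item[(a)] Every edge $g$ has $\Pr[\mathrm{noisy}\mid x_g]\ge1/2$.
\item[(b)] If $K$ is an $S$-clique, then $c_K=\bigvee_{g\subseteq K}x_g$ holds on all clean examples, and $\Pr[\mathrm{noisy}\mid c_K]\le3e^{-\Lambda}$.
\item[(c)] From a disjunction $c$ with $\Pr[c\wedge\mathrm{noisy}]<\Pr[c]/3$, we can find a dense set in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $\Pr[x_g\mid\mathrm{noisy}]\ge\theta\ge1/\binom S2=\Pr[x_g\mid\mathrm{clean}]$. For (b), $K$ has an edge for every pair of colors, and $\Pr[c_K\mid\mathrm{noisy}]\le S\theta\le3/\sqrt S=3e^{-\Lambda}$.

For (c), let $\phi=\Pr[c\mid\mathrm{clean}]$. The assumption says that $\Pr[c\mid\mathrm{noisy}]<\phi/2$. A negated literal holds on a noisy example with probability at least $1-2\theta\ge1/2$. So $c$ is a disjunction of unnegated attributes. Choose one of its edges for each pair of colors that occurs. This gives $\phi\binom S2$ edges, on a set $U$ of at most $S^2$ endpoints. If peeling $U$ found no dense set, then \eqref{eq:peel} with $r=2$ would give $|U|\ge\phi/\theta$. Then
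\[
\Pr[c\mid\mathrm{noisy}]\ge1-(1-\theta)^{|U|}\ge1-e^{-\phi}\ge\phi/2,
\]
a contradiction.
\end{proof}

By (b), noisy examples can have residuals and predictors of size $\sqrt\Lambda$ while the segment stays subgaussian. Large residuals alone will give a loss of order $\Lambda$. To approach $\Lambda^2$, we use large predictors as well.

\subsection{Hiding the Rule}\label{sec:rule}
Put
\[
r=\lceil\log_2\Lambda\rceil+4,\qquad h=2\Delta+1,\qquad a=\sqrt\Lambda/h,
\]
and assume $\Delta\ge r$. The coordinates of $y$ are the vertices of $\Gamma$ in the first $h$ colors. Let $\mathcal Q$ be the set of $r$-cliques among these vertices. We may assume $|\mathcal Q|\ge\binom hr$, since otherwise $\Gamma$ has no $S$-clique. Let $\mu=\binom hr/(2|\mathcal Q|)$.

There is an attribute $x_{Q,g}$ for each $Q\in\mathcal Q$ and each edge $g$ of $\Gamma$. To draw an example, choose $Q\in\mathcal Q$ uniformly. Draw $(x_{Q,g})_g$ from the edge distribution, and set all other attributes to $0$. A noisy example is declared \emph{flat} or a \emph{spike} by a fair coin. Let $\xi$ be a uniform sign, and generate $(y,z)$ with fresh randomness as follows.
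\begin{itemize}
\item \emph{Clean:} $y_u$ is an independent uniform sign if the color of $u$ occurs in $Q$, and is $0$ otherwise. Set $z=a\sum_{u\in Q}y_u+\xi$.
\item \emph{Flat:} $y$ is uniform in $\{-1,1\}^d$, and $z=\xi$.
\item \emph{Spike:} choose $u\in Q$ uniformly. Set $y_u=\sqrt\Lambda$, set the other coordinates to $0$, and set $z=a\sqrt\Lambda+\xi$.
\end{itemize}
We may take $R=d+\Lambda+1$. The flat examples limit the number of large coordinates in a rule, and the spikes penalize a rule that omits a vertex of $Q$.

\begin{lemma}\label{lem:complete}
If $\Gamma$ has an $S$-clique, this distribution has a subgaussian segment satisfying (4a), with $k=1$, $t=\binom hr\binom S2$, $\sigma=B=2$, $\kappa=1/4$ and the above $\mu$.
\end{lemma}
\begin{proof}
Let $K$ be the clique, and let $K_0$ be its vertices in the first $h$ colors. Let $w^*$ equal $a$ on $K_0$ and $0$ elsewhere. Let $c^*$ be the disjunction of all $x_{Q,g}$ with $Q\subseteq K_0$ and $g\subseteq K$. By Lemma~\ref{lem:edge}(b), $\Pr[c^*]\ge\mu$ and $\Pr[\mathrm{noisy}\mid c^*]\le3e^{-\Lambda}$.

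On the clean examples and spikes in $c^*$, the residual is $\xi$. On flat examples its magnitude is at most $1+ah=1+\sqrt\Lambda\le\sqrt{2\Lambda}$. The expectation in (2) is therefore at most $e^{1/4}+3e^{-\Lambda}e^{\Lambda/2}\le2$.

For (3), let $v$ be a unit vector and $\zeta$ an independent standard Gaussian. If each coordinate of $y$ is either fixed at $0$ or an independent uniform sign, then
\[
\E\exp(\ip vy^2/4)=\E\exp(\zeta\ip vy/\sqrt2)\le\E\exp(\zeta^2/4)=\sqrt2.
\]
On spikes, $\ip vy^2\le\Lambda$. The expectation in (3) is therefore at most $\sqrt2+3e^{-\Lambda}e^{\Lambda/4}\le2$.

Finally, by Lemma~\ref{lem:edge}(a), at least a quarter of each term $T$ of $c^*$ is flat, so $\Sigma_T\succeq I/4$. The most probable term gives (4a).
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\lambda_0=\Lambda a^2/(48r)=\Lambda^2/(48rh^2)$. From a disjunction $c$ and a rule $w$ with $\Pr[c]\ge\mu/2$ and $f_c(w)\le\lambda_0$, we can find a dense set in time polynomial in the size of the instance.
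\end{lemma}
\begin{proof}
For each $Q$, set the attributes of all other cliques to $0$ in $c$. This leaves a disjunction over the edge distribution, and we run the procedure of Lemma~\ref{lem:edge}(c) on it. We also peel $U=\{u:w_u\ge a/2\}$, provided that $|U|\le S^2$. Suppose that none of these steps finds a dense set. Then
\begin{equation}\label{eq:noisy}
\Pr[c\wedge\mathrm{noisy}\mid Q]\ge\tfrac13\Pr[c\mid Q]\qquad\text{for every }Q\in\mathcal Q.
\end{equation}

By \eqref{eq:noisy}, at least $1/6$ of $c$ is flat. The mean loss on that part is $1+\|w\|^2$, so $\|w\|^2\le6\lambda_0$. It follows that $|U|\le24\lambda_0/a^2\le\Lambda$, and so $U$ was indeed peeled. By \eqref{eq:peel} and $2^{r-1}\ge8\Lambda$, the number of $Q\subseteq U$ is at most
\[
\Lambda\binom\Delta{r-1}\le\Lambda\,2^{1-r}\binom{2\Delta}{r-1}\le\frac18\binom hr.
\]
These cliques have total probability at most $\mu/4$. Hence at least half of the probability of $c$ comes from cliques $Q\not\subseteq U$.

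For each such $Q$, fix $u\in Q$ with $w_u<a/2$. By \eqref{eq:noisy}, spikes at $u$ make up at least a $1/(6r)$ fraction of the part of $c$ that comes from $Q$. Their mean loss is $1+\Lambda(a-w_u)^2>\Lambda a^2/4$. Therefore
\[
f_c(w)>\frac12\cdot\frac1{6r}\cdot\frac{\Lambda a^2}4=\lambda_0,
\]
a contradiction.
\end{proof}

\subsection{From Disjunctions to $k$-DNFs}
For $k\ge2$, an algorithm could avoid the noisy examples by intersecting attributes. We prevent this by the standard device of secret sharing. Independently for each attribute, replace it by a block of $k$ bits that are uniform subject to their parity being that attribute.

\begin{lemma}\label{lem:mask}
This replacement turns a subgaussian segment consisting of $t$ attributes, each with second moment matrix at least $\kappa I$, into one that is a $k$-DNF with $2^{k-1}t$ terms. The other parameters are unchanged. Conversely, from any $k$-DNF $c$ of positive probability on the new attributes, we can efficiently compute a disjunction $\bar c$ on the old ones with $\Pr[\bar c]\ge\Pr[c]$ and $f_{\bar c}(w)\le2^kf_c(w)$ for all $w$.
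\end{lemma}
\begin{proof}
An old attribute is the union of $2^{k-1}$ new terms. Given any of these terms, $(y,z)$ has the same law as given the attribute. This proves the first claim.

For the converse, condition on the old example. A term that fixes a whole block implies an old literal, and it holds with probability $2^{1-k}$ when that literal is true. Replace the term by this literal. Any other term fixes fewer than $k$ bits in each block, so it always holds with probability at least $2^{-k}$. Replace it by true. The resulting disjunction satisfies
\[
2^{-k}\,\mathbf 1[\bar c]\le\Pr[c\mid\text{old example}]\le\mathbf 1[\bar c].
\]
The upper inequality gives $\Pr[c]\le\Pr[\bar c]$. The lower one gives $\Pr[\bar c]f_{\bar c}(w)\le2^k\Pr[c]f_c(w)$.
\end{proof}

\subsection{Proof of the Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $G$, construct $\Gamma$ by Lemma~\ref{lem:graph}. Form one of the distributions specified below, and apply Lemma~\ref{lem:mask}. Run the supposed algorithm on it for the allotted time, supplying examples as it asks for them. Convert the output to a disjunction, and accept exactly when the procedure of Lemma~\ref{lem:sound} (for (i)) or Lemma~\ref{lem:edge}(c) (for (ii)) finds a dense set. In all other cases, reject.

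If $G\sim G(\nu,1/2)$, we accept with probability $o(1)$. If $G$ has a planted clique, then with probability at least $3/4-o(1)$ the graph $\Gamma$ has an $S$-clique and the algorithm meets its guarantee. It remains to check that we then accept, and that the running time contradicts Hypothesis~\ref{hyp}.

(i) Use the distribution of Section~\ref{sec:rule}, with $S=\lfloor\nu^{\beta/16}\rfloor$ and $\Delta=\lceil(\log\nu)^{\alpha+\varepsilon/3}\rceil$. These are admissible because $\alpha+\varepsilon/3<1/2$ and $r=O(\log\log\nu)$. By Lemmas~\ref{lem:complete} and~\ref{lem:mask}, there is a subgaussian segment with $t=2^{k-1}\binom hr\binom S2$. Both $\log t$ and $\Lambda$ are $\Theta(\log\nu)$, so
\[
\lambda_0=\Omega\big((\log t)^{2-2\alpha-2\varepsilon/3}/\log\log t\big).
\]
For large $\nu$ the promised loss is below $2^{-k}\lambda_0$, and Lemma~\ref{lem:sound} finds a dense set. Listing $\mathcal Q$ and drawing an example take time $\nu^{O(\ell r)}$, and $P\le\nu^{O(\ell r)}$. The total time is
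\[
\nu^{O(\ell r(\log t)^\alpha)}=\nu^{O((\log\nu)^{1-\varepsilon/3}\log\log\nu)}\le\nu^{(\log\nu)^{1-\varepsilon/4}}.
\]

(ii) Use the edge distribution with $S=\lfloor\log_2\nu\rfloor$ and $\Delta=\lfloor\sqrt S\rfloor$. Let $y$ and $\xi$ be independent uniform signs. Set $z=\xi$ on clean examples and $z=\sqrt\Lambda\,\xi$ on noisy ones. By Lemma~\ref{lem:edge}(b), $c_K$ and $w^*=0$ form a subgaussian segment with $\mu=1/2$. Indeed, the expectation in (2) is at most $e^{1/4}+3e^{-3\Lambda/4}\le2$, and (3) and (4a) follow from $y^2=1$.

Every disjunction $c$ and rule $w$ have $f_c(w)\ge\Lambda\Pr[\mathrm{noisy}\mid c]$. After Lemma~\ref{lem:mask} we have $t=2^{k-1}\binom S2\le S^3$, so $(\ln t)/20<\Lambda/3$. The promised loss thus gives $\Pr[\mathrm{noisy}\mid\bar c]<1/3$, and Lemma~\ref{lem:edge}(c) finds a dense set. The total time is $\nu^{O(\sqrt{\log\nu}\,(\log\log\nu)^\alpha)}$.
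\end{proof}

Under the Strongish Planted Clique Hypothesis, part (i) can be sharpened. Taking $\alpha=0$ and $\Delta=\lceil r^{5/4}\rceil$ gives time $\nu^{o(\log\nu)}$ and $\lambda_0=\Omega(\log^2t/(\log\log t)^{7/2})$. So no polynomial-time algorithm achieves loss $O(\log^2t/(\log\log t)^4)$.

The second logarithm does not come from a nearly singular segment. In Lemma~\ref{lem:complete}, the clean examples give $\Sigma_{c^*}\succeq\frac r{2h}I$. For $\alpha=0$, the condition number of $\Sigma_{c^*}$ is therefore only $O((\log t)^{\varepsilon/3})$.

\section{Directions for future work}
We have determined the exponent of the best blow-up on subgaussian segments at both ends of the trade-off in Theorem~\ref{thm:upper}. A gap remains between them. With $s=(\log t)^\alpha$ rounds we achieve the exponent $2-\alpha$, while the lower bound is $\max\{1,2-2\alpha\}$. Our algorithm uses only second moments on large events, and higher moments might close this gap.

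The instances that force the second logarithm satisfy (4a) but not (4b), and their residuals are correlated with the predictors inside individual terms. We do not know whether $O(\log t)$ is achievable in polynomial time when the predictors are Gaussian on the segment, or when the spectral condition of \cite{CJLLR} is added to our assumptions.

Finally, our lower bounds use the fact that the output is a $k$-DNF. It would be interesting to know whether an algorithm that may output any efficiently computable condition can avoid either logarithm.

\end{document}
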